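# The optimal exponent of black-box optimization on the hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous black-box optimization, the cost of finding an optimum is governed by the number of near-optimal points. This theory says little about the Boolean hypercube, because its constants are exponential in the dimension and so is the search space. In this paper, we develop a combinatorial counterpart with the exact exponent. To every function we attach a *near-optimality profile*, which records how the points at distance $t$ from the optimum rank in the whole space. We first introduce Optimistic Rank Search (ORS), whose cost is, up to a polynomial factor, at most the largest ratio between this profile and the volume of a Hamming ball. We then add random rollouts and obtain a smaller, explicit bound. For every profile and every target accuracy, we prove that this bound is minimax optimal up to subexponential factors. The solver has no parameters, uses only comparisons, and performs a polynomial amount of work per evaluation. Quantum algorithms can improve on it at most quadratically. Finally, we obtain faster exact algorithms for homogeneous polynomials such as Ising $q$-spin glasses.

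## 1 Introduction

Many design problems ask for the maximum of a function on $\{0,1\}^d$ that can only be evaluated pointwise. When evaluations are cheap, a solver should spend little time choosing each one, and its guarantee should cover rugged functions with many local optima. On continuous domains, optimistic methods have such guarantees, expressed through the near-optimality dimension [2]. Malherbe, Grosnit, Tutunov, Wang and Bou-Ammar [1] brought these methods to the hypercube with two tree searches, OLTS and OCTS. They noted that the near-optimality dimension does not carry over, and used a conditioning number in its place.

Two basic questions remained. What quantity plays the role of the near-optimality dimension on the hypercube? And can a cheap solver be optimal with respect to it? The conditioning number is large as soon as a distant point is nearly optimal, and [1] gives no lower bounds. Moreover, we show below that their node-counting bound for exact optimization, averaged over the root of the tree, is at least $(3/2)^d$ for every function.

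We answer both questions. First, we define the near-optimality profile, which requires no assumption on the function (Section 3). Second, we give a parameter-free solver controlled by this profile, and deduce the exact exponential rate for a volumetric version of the conditioning number (Section 4). Third, as our main result, we determine the minimax exponent for every profile, and show that a single cheap solver attains all these exponents (Theorems 5.2 & 5.3). Finally, although the solver sees only a black box, it improves the running time of a recent exact algorithm for low-degree polynomials (Section 6). The proofs are in the Appendix.

## 2 Problem setting & related work

**Setup.** Let $\mathcal X=\{0,1\}^d$ and let $f:\mathcal X\to\mathbb R$ be arbitrary. We fix a maximizer $x^*$ and write $f^*=f(x^*)$. If there are several maximizers, our upper bounds hold for each choice. An algorithm evaluates $f$ at adaptively chosen points and may be randomized. Running times count arithmetic operations and comparisons on real numbers. Throughout, $d$ exceeds an absolute constant.

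**Notations.** We write $d_H$ for the Hamming distance, $|x|$ for the number of ones in $x$, and $\mathrm{Lip}(k)$ for the $k$-Lipschitz functions. The volume of a ball of real radius $t$ is $B(t)=\sum_{i\le t}\binom di$. Let $h(s)=-s\ln s-(1-s)\ln(1-s)$. Let $a*b=a+b-2ab$, which is the flip probability obtained by composing two independent bit flips. We set
$$V_p(t)=\exp\big(d\,h(p*\tfrac td)\big)\qquad\text{for }p\in[0,\tfrac12],\ t\in[0,\tfrac d2],$$
$$K=\lceil d\ln d\rceil,\qquad \Delta=2\sqrt{d\ln d},\qquad \kappa=\exp(\sqrt d\,\ln^2 d).$$

**Preliminaries.** We use the standard estimates
$$\binom dt\ge \frac{e^{dh(t/d)}}{d+1},\qquad B(t)\le e^{dh(\min\{t/d,\,1/2\})},\qquad |h(a)-h(b)|\le h(|a-b|).\tag{1}$$
Since $d\,h(2\Delta/d)=O(\sqrt d\ln^{3/2}d)$, the factor $\kappa=e^{o(d)}$ exceeds any fixed power of $d\,e^{dh(2\Delta/d)}$.

### 2.1 Related solution strategies

**Optimistic and Lipschitz optimization.** Guarantees based on counts of near-optimal points are standard on continuous domains [2, 3, 4]. Lower bounds in terms of level sets are known for noisy smooth functions [7] and for certified Lipschitz optimization [5] (see also [6]). These analyses treat the dimension as a constant. The factors of order $C^d$ that they can discard are exactly what must be determined on the hypercube.

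**Exact exponential algorithms.** Short-path quantum algorithms [8, 9] maximize low-degree polynomials under a bound on the number of near-optimal points. Le Gall and Tamaki [10] gave classical algorithms under the same conditions, and theirs is the work closest to ours. They sample points above one threshold and search a ball around each, as Lincoln and Yedidia [11] do for random satisfiability. Our solver uses all thresholds together, and comes with a matching black-box lower bound.

**Population methods.** Our algorithm is assembled from known devices. Copying successful random walks is the "go with the winners" principle of Aldous and Vazirani [12], whose second-moment analysis is the model for our Lemma A.1. Dimitriou and Impagliazzo [13] applied the principle to optimization under an expansion assumption on level sets, which we do not need. Unbiased weights come from weighted-ensemble simulation [14]. Sampling inversely to rank is the $1/k$ ensemble [15], and a related harmonic allocation appears in [4]. Judging a point by evaluations far from it was used for jump functions in [16]. To our knowledge, the bounds in terms of the profile and their optimality are new.

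## 3 The near-optimality profile of a combinatorial function

The continuous theory combines two pieces of information: how fast $f$ decreases around $x^*$, and how many points lie above each value. We merge them into one object.

**Definition 3.1. (Near-optimality profile).** For $t\in\{0,\dots,d\}$, let $v_f(t)$ be the largest number $v$ such that, for every $u\le t$, at most a fraction $d^{-3}$ of the points at distance $u$ from $x^*$ satisfy $f<v$. The *profile* of $f$ is
$$N_f(t)=|\{x\in\mathcal X: f(x)\ge v_f(t)\}|.$$
A point $x$ is *$\tau$-optimal* if $f(x)\ge v_f(\tau)$. We denote by $T_\tau$ the number of evaluations made until a $\tau$-optimal point is evaluated.

The $0$-optimal points are the maximizers. We always have $N_f(t)\ge B(t)/2$, and the OneMax function $-d_H(\cdot,x^*)$ has $N_f=B$.

**Applicability of the definition.** Every function has a profile, and increasing transformations of $f$ leave it unchanged. If $f\in\mathrm{Lip}(k)$, then $v_f(t)\ge f^*-kt$. A $\tau$-optimal point then has error at most $k\tau$, and
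$$N_f(t)\le L_f(t):=|\{x: f(x)\ge f^*-kt\}|.\tag{2}$$
The profile can be far smaller than $L_f$, because it ignores rare steep directions.

**Comparison with combinatorial trees.** Level $l$ of the tree of [1] holds the $2^l$ points that agree with the root on the last $d-l$ coordinates. Let $I_l$ be the set of those with $f\ge f^*-k(d-l)$. Their Proposition D.1 bounds the cost of OLTS by $1+\sum_{l<d}|I_l|$, and the same sum drives their bound for OCTS.

**Proposition 3.2. (Limits of subcube trees).** *Let the root be uniformly random.*

*(i) For every $f\in\mathrm{Lip}(k)$,*
$$\mathbb E\Big[1+\sum_{l<d}|I_l|\Big]=1+\sum_{t=1}^d\frac{L_f(t)}{2^t}\ge(3/2)^d.$$

*(ii) For even $d$ and any fixed order of the variables, there is a function with $N_f\le B$ on which OCTS has $T_0\ge 2^{d/2}$ with probability $1-o(1)$.*

The denominator $2^t$ is the size of a subcube of dimension $t$. Our first algorithm replaces it with the size $B(t)$ of a whole ball.

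## 4 Optimism over ranks: the basic solver

### 4.1 The optimistic rank search (ORS) algorithm

ORS (Algorithm 1) grows a random forest with $W$ nodes per generation. Each node carries a point and a weight, which is the number of points of $\mathcal X$ that it represents. The total weight $R_i$ of the nodes at least as good as node $i$ therefore estimates the rank of its point in the whole space. Nodes of small estimated rank are split into lighter children.

---

**Algorithm 1** Optimistic Rank Search (ORS)

**For** $W=1,2,4,\dots$, perform an independent run:

1. Draw $x_1,\dots,x_W$ uniformly and independently, give each the weight $w_i=2^d/W$, and evaluate $f$ on them. This is generation $0$.
2. **Repeat** $K$ times:
   - (a) Set $R_i=\sum_{i':\,f(x_{i'})\ge f(x_i)}w_{i'}$ for every $i$.
   - (b) Set $Z=\sum_i w_i/(1+R_i)$.
   - (c) Create $W$ children independently. Each picks parent $i$ with probability $w_i/(Z(1+R_i))$, replaces a uniformly chosen coordinate of $x_i$ with a fresh random bit, and receives the weight $Z(1+R_i)/W$.
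   - (d) Evaluate $f$ on the children. They form the next generation.

When interrupted, **return** the best point evaluated.

---

Sorting and sampling cost $O(d+\ln W)$ operations per evaluation. The evaluations within a generation can be made in parallel.

### 4.2 Theoretical guarantees for ORS

**Theorem 4.1. (Convergence of ORS).** *For every $f:\mathcal X\to\mathbb R$ and every $\tau\in\{0,\dots,d\}$, ORS satisfies*
$$\mathbb E\,T_\tau\le d^{8}\max_{\tau\le t\le d}\frac{N_f(t)}{B(t)}.$$

In particular, ORS takes polynomial time on the function of Proposition 3.2(ii). For $f\in\mathrm{Lip}(k)$, its error after $n$ evaluations exceeds $k\tau$ with probability at most $(d^8/n)\max_{t\ge\tau}L_f(t)/B(t)$, although it does not know $k$.

To make the rate explicit, recall the conditioning number of [1]. It is at most $c$ when $f\in\mathrm{Lip}(k)$ and $f(x)\le f^*-(k/c)\,d_H(x,x^*)$ for all $x$. This implies $L_f(t)\le B(ct)$. We keep only this consequence, which also allows distant local optima of nearly optimal value.

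**Definition 4.2. (Volumetric conditioning).** For $c>1$, let $\mathcal V_c$ be the class of functions that, for some $k>0$, belong to $\mathrm{Lip}(k)$ and satisfy $L_f(t)\le 2B(ct)$ for all $t\in\{0,\dots,d\}$.

**Theorem 4.3. (Exact rate under volumetric conditioning).** *For $c>1$, let*
$$E(c)=\max_{0\le s\le 1/(2c)}\,[h(cs)-h(s)].$$
*On every $f\in\mathcal V_c$, ORS has $\mathbb E\,T_0\le d^{10}e^{dE(c)}$. Every algorithm has $\mathbb E\,T_0\ge\frac12e^{dE(c)}$ on some $f\in\mathcal V_c$, even if it knows $c$, $k$ and $f^*$.*

For example, $e^{E(2)}=(1+\sqrt2)/2\approx1.21$. For $c=2$ and the smaller class of [1], the bound stated there for the start of the fast convergence phase is of order $2^{4d/5}\approx1.74^d$. Also, $E(c)\to0$ as $c\to1$.

## 5 Optimism over ranks: rollouts and the optimal exponent

**Misleading level sets.** Theorem 4.1 is not optimal for all profiles. Suppose that a level set is very large, while a lower one is hardly larger. A point near $x^*$ stays in the lower set after a suitable amount of noise is applied. Most points of the large set cannot do so, because noise increases entropy and there is no room for them. Applying noise therefore exposes most of the misleading points. The following quantity measures the difficulty that remains.

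**Definition 5.1. (Complexity of a profile).** A function $N$ on the integers of $[0,d/2]$ is *admissible* if $N\ge V_0$. For such $N$ and an integer $\tau\in[0,d/2]$, set
$$\mathcal C_\tau(N)=\max\left\{\frac{V_p(t)}{V_0(t)}\ :\ p\in[0,\tfrac12],\quad \tau\le t\le \tfrac d2,\quad V_p(u)\le N(u)\ \text{ for all }u\in[t,\tfrac d2]\right\},$$
where $t$ and $u$ are integers.

Informally, $V_p(u)$ counts the points obtained by hiding an optimum among the strings of weight $pd$ and flipping $u$ random bits. The constraint asks that these points fit under the profile at every distance from $t$ outward. By (1), $\kappa N_f$ is admissible for every $f$.

### 5.1 The optimistic rank search with rollouts (ORS+)

---

**Algorithm 2** Optimistic Rank Search with rollouts (ORS+)

Run Algorithm 1 with two changes.

1. When a node $i$ is created, compute a score $s_r(i)$ for each $r\in\{0,\dots,\lfloor d/2\rfloor\}$. To do so, evaluate $f$ on $d^2$ independent *rollouts*, each obtained by flipping every bit of $x_i$ independently with probability $r/d$. The score is the $d$-th smallest of these values.
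2. Replace step 2(a) with $\displaystyle R_i=\min_r\sum_{i':\,s_r(i')\ge s_r(i)}w_{i'}$.

---

Note that $s_0(i)=f(x_i)$. Since the useful noise level is unknown, each node is credited with its most favorable rank. This parallels OCTS, which keeps a node when some Lipschitz constant favors it.

### 5.2 Analysis of the ORS+ algorithm

**Theorem 5.2. (Convergence of ORS+).** *For every $f:\mathcal X\to\mathbb R$ and every integer $\tau\in[0,d/2]$, ORS+ satisfies*
$$\mathbb E\,T_\tau\le d^{13}\,\mathcal C_\tau(\kappa N_f).$$

**Theorem 5.3. (Matching lower bound for every profile).** *Let $N$ be admissible and let $\tau\in[0,d/2]$ be an integer. There is a distribution on functions with a unique maximizer and with $N_f\le\kappa N$ on $[0,d/2]$, under which:*

*(i) every randomized algorithm has $\mathbb E\,T_\tau\ge\mathcal C_\tau(N)/\kappa$;*

*(ii) every quantum algorithm with $n$ queries outputs a $\tau$-optimal point with probability at most $(2n+1)^2\kappa/\mathcal C_\tau(N)$.*

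To read these results together, let $n^*_\tau(N)$ be the minimax value of $\mathbb E\,T_\tau$ over functions with $N_f\le N$ on $[0,d/2]$. Here the algorithm may know $N$ and $\tau$ and use unlimited computation. For every $f$ and $\tau$, ORS+ satisfies
$$\mathbb E\,T_\tau\le d^{13}\kappa\; n^*_\tau(\kappa^2N_f).$$
Thus knowing the profile up to a subexponential factor, reading exact values, and computing without limit together gain only a subexponential factor over ORS+. As $\tau$ is arbitrary, this describes the whole convergence curve.

Part (ii) complements [10], which showed that the existing short-path algorithms give no super-quadratic speedup. No quantum black-box algorithm gives one in the worst case over a profile class.

In high dimension, the formula becomes simpler. Let $\sigma:[0,\frac12]\to[0,\frac12]$ be continuous with $\sigma(s)\ge s$. We say that a sequence of functions $(f_d)$ has *radius at most $\sigma$* if $\ln N_{f_d}(t)\le d\,h(\sigma(t/d))+o(d)$, uniformly in $t\le d/2$.

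**Corollary 5.4. (The optimal exponent).** *Let*
$$\mathcal E(\sigma)=\max\big\{h(p*s)-h(s)\ :\ p,s\in[0,\tfrac12],\quad p*u\le\sigma(u)\ \text{ for all }u\in[s,\tfrac12]\big\}.$$
*On every sequence of radius at most $\sigma$, ORS+ has $\mathbb E\,T_0\le e^{d\mathcal E(\sigma)+o(d)}$. Every algorithm has $\mathbb E\,T_0\ge e^{d\mathcal E(\sigma)-o(d)}$ on some such sequence. Moreover,*
$$\mathcal E(\sigma)=0\iff\limsup_{u\uparrow 1/2}\frac{1-2\sigma(u)}{1-2u}=1.$$

The last statement reverses the intuition from continuous spaces. There, the near-optimality dimension depends on arbitrarily small distances to the optimum. On the hypercube, whether a profile class can be solved in subexponential time depends only on distances close to $d/2$.

## 6 Application to exact optimization of polynomials

Consider a nonzero homogeneous polynomial $f(x)=\sum_{|S|=q}c_S\prod_{i\in S}(-1)^{x_i}$ of fixed degree $q\ge1$. This covers Ising models without a field and weighted Max-E$q$-Lin2. Polynomially many evaluations determine $f$, so the issue here is running time. For ORS, running time and evaluations agree up to a polynomial factor.

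### 6.1 A bound for every instance

For integers $t\le d/2$, let $A_t=\{x: f(x)\ge((1-2t/d)^q-1/d)f^*\}$.

**Theorem 6.1. (Homogeneous polynomials).** *Run ORS on $f^+(x)=\max\{f(y): d_H(x,y)\le2\Delta\}$, computed by enumeration. The expected number of evaluations of $f$ until a maximizer is evaluated is at most*
$$\kappa\max_{t\le d/2}\,|A_t|\,e^{-dh(t/d)}.$$

Write $|A_t|=2^de^{-d\gamma(t)}$. Our saving over exhaustive search, in the exponent, is $\min_t[\gamma(t)+h(t/d)]$. Up to lower-order shifts of the threshold, the saving of [10] with its best threshold is $\max_t\min\{\gamma(t),h(t/d)\}$. Since $\gamma$ is nonincreasing and $h$ is increasing on $[0,\frac12]$, ours is never smaller. Unlike theirs, our algorithm uses exponential memory.

### 6.2 Ising spin glasses

In the pure $q$-spin model, the coefficients $c_S$ are i.i.d. centered Gaussians, scaled so that $\mathrm{Var}\,f(x)=d/2$. The ratio $f^*/d$ converges in probability to a constant $e_q>0$ [20].

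**Corollary 6.2. (Exact ground states).** *With probability $1-o(1)$ over the coefficients, the algorithm of Theorem 6.1 evaluates an exact maximizer after an expected number of evaluations at most*
$$\exp\Big(d\max_{0\le s\le1/2}\big[\ln2-h(s)-e_q^2(1-2s)^{2q}\big]+o(d)\Big).$$

For illustration, insert the numerical estimate $e_3\approx0.813$ from the physics literature [21]. Our bound becomes about $2^{0.29d}$. With the same estimates of $|A_t|$, the method of [10] gives about $2^{0.63d}$ classically and $2^{0.31d}$ on a quantum computer.

## 7 Conclusion and extensions

The near-optimality profile determines the minimax exponent of black-box optimization on the hypercube, and one comparison-based solver attains it. The optimality is over a profile class, so a particular function may be easier than its class. The polynomial factors are crude, and we make no claim about practical performance. Natural extensions include (1) reducing $\kappa$ to a polynomial, (2) reaching the same exponent with polynomial memory, and (3) treating larger alphabets and permutations.

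## A Three lemmas

We analyze both algorithms at once. Each node has $m$ scores, which depend only on its point and on fresh randomness, and $R_i$ is its smallest weighted rank over these scores. ORS has $m=1$ and ORS+ has $m\le d$. A *test* consists of a score index and a threshold in $[-\infty,\infty)$. A node *passes* if that score is at least the threshold.

**Lemma A.1. (Survival of a lineage).** *Let $M\ge1/2$. Suppose that for each $t\in\{0,\dots,d\}$ there is a test, passed by a node at $x$ with probability $a_t(x)$, such that:*

*(a) the average of $1-a_t$ over the points at distance $t$ from $x^*$ is at most $2d^{-2}$;*

*(b) $\sum_{x\in\mathcal X}a_t(x)\le M\,B(t)$ whenever $t>\tau$.*

*Then the expected number of nodes created until some node at a distance $t\le\tau$ from $x^*$ passes test $t$ is at most $6(K+1)\,m\,d^6M$.*

**Proof.** We first show that a run of width $W\ge md^6M$ produces such a node with probability at least $3/4$.

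*Step 1: the walk.* Let $P$ be the symmetric kernel that refreshes one random coordinate. If $S$ is the set of coordinates refreshed in $j$ steps, then
$$P^j(x^*,x)=\mathbb E\big[2^{-|S|}\,\mathbb I\{S\supseteq\{i:x_i\ne x^*_i\}\}\big].$$
This is a nonincreasing function of $d_H(x,x^*)$ alone. The eigenvalues of $P$ are $1-i/d$, with multiplicity $\binom di$. These two facts give
$$P^j(x,x^*)\le\frac1{B(d_H(x,x^*))},\qquad P^K(x,x^*)\le2^{-d}(1+e^{-K/d})^d\le e\,2^{-d}.\tag{3}$$

*Step 2: the weights.* Let $\mathcal F_j$ contain generations $0,\dots,j$ and their scores. For any $\mathcal F_j$-measurable function $\psi$, step 2(c) gives
$$\mathbb E\Big[\sum_{\text{children}}\text{weight}\cdot\psi(\text{parent},\text{point})\ \Big|\ \mathcal F_j\Big]=\sum_iw_i\sum_yP(x_i,y)\,\psi(i,y).\tag{4}$$
Since $P$ is doubly stochastic, induction shows that $\mathbb E\sum_iw_i\,g(x_i)=\sum_xg(x)$ in every generation, for every fixed $g$.

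Set $\Lambda=10K(d+1)$. Call a generation *regular* if its total weight is at most $\Lambda2^d$ and, for every $t>\tau$, the weight of all its nodes passing test $t$ is at most $\Lambda MB(t)$. The weight of a node is fixed before its scores are drawn. By (b) and Markov's inequality, generations $0,\dots,K-1$ are therefore all regular with probability at least $9/10$.

To bound $Z$, sort the nodes by one score in decreasing order, and let $Q_i$ be the partial sums of their weights. The weighted rank of node $i$ for this score is at least $Q_i$, and
$$\frac{w_i}{1+Q_i}\le\ln\frac{1+Q_i}{1+Q_{i-1}}.$$
Summing over the nodes and the $m$ scores, a regular generation has $Z\le m\ln(1+\Lambda2^d)\le md$.

*Step 3: a martingale.* Let $a(x)=a_{d_H(x,x^*)}(x)$. Call a node *alive* if it and each of its ancestors passed the test indexed by their own distance to $x^*$. Define $\phi_K=\mathbb I\{\cdot=x^*\}$ and $\phi_j=P(a\,\phi_{j+1})$, so that $\phi_j(x)\le P^{K-j}(x,x^*)$. Let
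$$U_j=\sum_{i\text{ alive in generation }j}w_i\,\phi_j(x_i).$$
Applying (4) with $\psi(i,y)=\mathbb I\{i\text{ alive}\}\,a(y)\phi_{j+1}(y)$ shows that $(U_j)$ is a martingale. Let $(Y_j)$ be the walk with kernel $P$ started at $x^*$. By symmetry of $P$,
$$\mathbb E\,U_0=\sum_xa(x)\phi_0(x)=\mathbb E\prod_{j=0}^Ka(Y_j).$$
Given its distance to $x^*$, each $Y_j$ is uniform. Hence (a) yields $1\ge\mathbb E\,U_0\ge1-2(K+1)d^{-2}\ge1/2$.

*Step 4: its variance.* Let $J$ be the first generation that is not regular or contains an alive node within distance $\tau$ of $x^*$. Set $J=K$ if there is none.

Suppose $j<J$. An alive node $i$ of generation $j$ lies at a distance $t>\tau$ and passes test $t$. Every node ranked at or above it for that score also passes, so $1+R_i\le2\Lambda MB(t)$. Its children lie at distance at least $t-1$, and $B(t)\le(d+1)B(t-1)$. By (3), each child contributes to $U_{j+1}$ at most
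$$\frac{md\cdot2\Lambda MB(t)}{W\,B(t-1)}\le\varepsilon:=\frac{2(d+1)\Lambda}{d^5}.$$
Given $\mathcal F_j$, the $W$ contributions are independent and lie in $[0,\varepsilon]$. Thus $\mathrm{Var}(U_{j+1}\mid\mathcal F_j)\le\varepsilon U_j$. The contributions to $U_0$ are independent and at most $e/W\le\varepsilon$. It follows that $\mathrm{Var}\,U_J\le(K+1)\varepsilon$, and Chebyshev's inequality gives
$$\mathbb P(U_J=0)\le4(K+1)\varepsilon=O(\ln^2d/d).$$
If generations $0,\dots,K-1$ are regular and the desired node never appears, then $J=K$ and $U_K=0$. The run therefore fails with probability at most $1/10+o(1)\le1/4$.

*Step 5: doubling.* Let $W_0\le2md^6M$ be the first power of two that is at least $md^6M$. The expected sum of the widths used is at most $2W_0+\sum_{i\ge1}4^{-i}2^iW_0=3W_0$. Each run has $K+1$ generations. ∎

The next lemma is the usual argument for a hidden set. Its quantum part is the hybrid argument of [19].

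**Lemma A.2. (Hidden sets).** *Let $f$ be a random function that agrees with a fixed function $f_\circ$ outside a random set $D$. Assume that $\mathbb P(x\in D)\le\eta$ for every $x$. A randomized algorithm needs at least $1/(2\eta)$ evaluations in expectation to evaluate a point of $D$. A quantum algorithm with $n$ queries outputs a point of $D$ with probability at most $(2n+1)^2\eta$.*

**Proof.** Fix the random bits of the algorithm. Until it hits $D$, it makes the same queries as on $f_\circ$. So it hits $D$ within $n$ evaluations with probability at most $n\eta$. The expected hitting time is at least $\sum_{n\ge0}\max\{1-n\eta,0\}\ge1/(2\eta)$.

In the quantum case, let $\psi_j$ be the state before query $j$ on $f_\circ$, and let $\psi_{n+1}$ be the final state, with the output in the query register. Let $\Pi_D$ project that register onto $D$. Replacing the oracles one at a time changes the final state by at most $2\sum_{j\le n}\|\Pi_D\psi_j\|$ in norm. The success amplitude is thus at most $\|\Pi_D\psi_{n+1}\|+2\sum_{j\le n}\|\Pi_D\psi_j\|$. Each of these norms has mean square at most $\eta$, and Minkowski's inequality concludes. ∎

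The last lemma is a published inequality. Its use for bounding the sizes of sets follows [18].

**Lemma A.3. (Mrs. Gerber's lemma [17]).** *Let $a,b\in[0,\frac12]$, and let $X$ be a random point of $\mathcal X$ with Shannon entropy $H(X)\ge d\,h(a)$. If $Y$ is obtained by flipping each bit of $X$ independently with probability $b$, then $H(Y)\ge d\,h(a*b)$.*

## B Proofs of the theoretical results

**Proof of Proposition 3.2.** (i) Each of the $2^l$ points at level $l$ is uniform on $\mathcal X$, so $\mathbb E|I_{d-t}|=2^{-t}L_f(t)$. Moreover $L_f(t)\ge\binom dt$, and $\sum_t\binom dt2^{-t}=(3/2)^d$.

(ii) Fix $x^*$. Let $D$ be the set of points that agree with $x^*$ on the first $d/2$ variables and lie at distance at least $3\log_2d$ from it. Put $f=-2d$ on $D$ and $f=-d_H(\cdot,x^*)$ elsewhere. If $D$ meets the sphere of radius $t$ around $x^*$, it occupies at most a fraction $2^{-t}\le d^{-3}$ of it. Hence $v_f(t)\ge-t$ and $N_f\le B$.

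With probability $1-o(1)$, the ancestor of the leaf $x^*$ at level $d/2$ lies in $D$, and it must be expanded before $x^*$ is evaluated. While it is in the search list, any other listed node of level at most $d/2$ has a larger value and a diameter at least as large. So it is not potentially optimal until all nodes of level less than $d/2$ have been expanded. Including the root, this takes $2^{d/2}$ evaluations. ∎

**Proof of Theorem 4.1.** Let test $t$ be $f(x)\ge v_f(t)$. Lemma A.1 applies with $m=1$ and $M=\max_{t\ge\tau}N_f(t)/B(t)$. A node passing a test $t\le\tau$ is $\tau$-optimal, since $v_f$ is nonincreasing. Each node costs one evaluation, and $6(K+1)d^6\le d^8$. ∎

**Proof of Theorem 4.3.** For $t\le d/2$, (1) gives
$$\frac{B(ct)}{B(t)}\le(d+1)\exp\Big(d\big[h(\min\{ct/d,\tfrac12\})-h(t/d)\big]\Big)\le(d+1)e^{dE(c)}.$$
For $t>d/2$ the ratio is at most $2$. The upper bound follows from (2) and Theorem 4.1.

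For the lower bound, the derivative of $h(cs)-h(s)$ is positive near $0$ and negative at $1/(2c)$. A maximizer $s$ is therefore interior and satisfies $c\,h'(cs)=h'(s)=:\lambda>0$. From $h(a)=a\,h'(a)-\ln(1-a)$, we get
$$e^{-E(c)}=\frac{1-cs}{1-s}.$$
Choose $p\in(0,\frac12)$ with $p*s=cs$, and let $z$ have independent Bernoulli$(p)$ bits. For every $x$,
$$\mathbb E\big[s^{d_H(x,z)}(1-s)^{d-d_H(x,z)}\big]=(cs)^{|x|}(1-cs)^{d-|x|}.$$
Since $s/(1-s)=e^{-\lambda}$ and $cs/(1-cs)=e^{-\lambda/c}$, this reads $\mathbb E\,e^{\lambda(|x|/c-d_H(x,z))}=e^{-dE(c)}$. By Markov's inequality, each $x$ belongs to $D=\{x:d_H(x,z)\le|x|/c\}$ with probability at most $e^{-dE(c)}$.

Now let
$$f_\circ(x)=-\max\{|x|,1\}/c,\qquad f(x)=\max\{f_\circ(x),\,-d_H(x,z)\}.$$
The function $f$ is $1$-Lipschitz. Its unique maximizer is $z\in D$, with value $0$, and $L_f(t)\le B(ct)+B(t)$. So $f\in\mathcal V_c$. Finally, $f=f_\circ$ outside $D$, and Lemma A.2 applies. ∎

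**Proof of Theorem 5.2.** Write $\mathcal C=\mathcal C_\tau(\kappa N_f)\ge1$. We construct tests satisfying Lemma A.1 with $M=2(d+1)\mathcal C$. For $t\le\tau$, take the test $s_0\ge v_f(t)$. For $t>d/2$, take the threshold $-\infty$, which is valid because $2^d\le2B(t)$.

Fix $\tau<t\le d/2$. Let $p$ be the largest element of $[0,\frac12]$ such that $V_p(u)\le\kappa N_f(u)$ for all integers $u\in[t,d/2]$. It exists because $p=0$ qualifies and the constraints are closed. By Definition 5.1 and (1),
$$V_p(t)\le\mathcal C\,V_0(t)\le(d+1)\,\mathcal C\,B(t).$$
It therefore suffices to find a test that satisfies (a) and has $\sum_xa_t(x)\le2V_p(t)$. If $p=\frac12$, then $V_p(t)=2^d$ and the threshold $-\infty$ works. Otherwise, by continuity, some integer $u\in[t,d/2]$ satisfies
$$V_p(u)=\kappa N_f(u).\tag{5}$$

*The test.* Let $r\ge0$ be the largest integer with $t+r(1-2t/d)\le u-\Delta$, and let $r=0$ if there is none. Then $r\le d/2$. The number $u'=t+r(1-2t/d)$ satisfies
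$$\frac{u'}d=\frac td*\frac rd,\qquad u-\Delta-1\le u'\le u.$$
Our test is $s_r\ge v_f(u)$. Let $\pi(x)$ be the probability that one rollout from $x$ has a value below $v_f(u)$. The test fails exactly when at least $d$ of the $d^2$ rollouts do so.

*Condition (a).* Let $x$ be uniform at distance $t$ from $x^*$. Its rollout lies within distance $u$ of $x^*$, except with probability at most $e^{-2\Delta^2/d}=d^{-8}$. This is immediate when $r=0$, and follows from Hoeffding's inequality otherwise. Given its distance to $x^*$, the rollout is uniform on the corresponding sphere. Definition 3.1 then shows that the average of $\pi(x)$ is at most $2d^{-3}$. By Markov's inequality, $1-a_t(x)\le d\,\pi(x)$, which proves (a).

*Few points pass.* Let $A=\{x:\pi(x)\le8/d\}$. For $x\notin A$, the number of low rollouts is binomial with mean above $8d$. Chernoff's bound gives $a_t(x)\le e^{-3d}\le2^{-d}$. Hence $\sum_xa_t(x)\le|A|+1$.

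Suppose that $|A|\ge V_p(t)$. Let $X$ be uniform on $A$ and let $Y$ be its rollout. By Lemma A.3, (1) and (5),
$$H(Y)\ge\ln V_p(u')\ge\ln V_p(u)-d\,h\big(\tfrac{\Delta+1}d\big)=\ln N_f(u)+\ln\kappa-d\,h\big(\tfrac{\Delta+1}d\big).$$
On the other hand, $Y$ lies in a fixed set of size $N_f(u)$ except with probability at most $8/d$. Therefore
$$H(Y)\le\ln2+\ln N_f(u)+\tfrac8d\,\ln2^d=\ln N_f(u)+9\ln2.$$
The two inequalities contradict the choice of $\kappa$. So $|A|<V_p(t)$, and $\sum_xa_t(x)\le2V_p(t)$.

Each node costs $md^2\le d^3$ evaluations. Lemma A.1 gives $\mathbb E\,T_\tau\le6(K+1)d^{10}M\le d^{13}\mathcal C$. ∎

**Proof of Theorem 5.3.** Let $(p,t)$ attain $\mathcal C=\mathcal C_\tau(N)$. Put $\ell(u)=d\,(p*\frac ud)$, which is nondecreasing in $u$. Draw $z$ uniformly among the points of weight $\lfloor pd\rfloor$. Call a point $x$ *typical* if $\big||x|-\ell(d_H(x,z))\big|\le\Delta$. Let $D$ be the set of typical points within distance $t$ of $z$, and define
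$$f(x)=\begin{cases}d+1-d_H(x,z)&\text{if }x\in D,\\ -|x|&\text{otherwise.}\end{cases}$$
The point $z$ is typical, so it is the unique maximizer.

*The profile of $f$.* Let $x$ be uniform at distance $u\in[1,d/2]$ from $z$. Then $|x|=|z|+u-2G$, where $G$ is hypergeometric with $u$ draws, and $\mathbb E|x|$ is within $1$ of $\ell(u)$. By Hoeffding's inequality for sampling without replacement, $x$ is atypical with probability at most $2e^{-(\Delta-1)^2/d}\le d^{-3}$.

For $u\le t$, this gives $v_f(u)\ge d+1-u$, so $N_f(u)\le B(u)\le V_0(u)\le N(u)$. In particular $v_f(\tau)>0$, and every $\tau$-optimal point lies in $D$. For $t<u\le d/2$, it gives $v_f(u)\ge-\ell(u)-\Delta$. By (1) and the constraint in Definition 5.1,
$$N_f(u)\le B(t)+B(\ell(u)+\Delta)\le2e^{dh(\Delta/d)}V_p(u)\le\kappa N(u).$$

*The set $D$ is hidden.* The probability $\mathbb P(d_H(x,z)=u)$ depends on $x$ only through $|x|$, and its sum over all $x$ equals $\binom du$. So it is at most $\binom du/\binom d{|x|}$. If $u\le t$ and $\big||x|-\ell(u)\big|\le\Delta$, then (1) bounds this ratio by
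$$(d+1)\,e^{dh(\Delta/d)}\,\frac{V_0(u)}{V_p(u)}.$$
The function $s\mapsto h(p*s)-h(s)$ is nonincreasing on $[0,\frac12]$, since its derivative is $(1-2p)h'(p*s)-h'(s)\le0$. Thus $V_p(u)/V_0(u)\ge\mathcal C$ for $u\le t$. Summing over $u$ yields
$$\mathbb P(x\in D)\le\frac{(d+1)^2e^{dh(\Delta/d)}}{\mathcal C}\le\frac{\kappa}{2\mathcal C}.$$
Both claims follow from Lemma A.2 with $f_\circ(x)=-|x|$. ∎

**Proof of Corollary 5.4.** For the upper bound, let $(p_d,t_d)$ attain $\mathcal C_0(\kappa N_{f_d})$. Along any subsequence on which $(p_d,t_d/d)\to(p,s)$, the constraints pass to the limit and give $h(p*u)\le h(\sigma(u))$ on $[s,\frac12]$. Hence $\limsup\frac1d\ln\mathcal C_0(\kappa N_{f_d})\le\mathcal E(\sigma)$, and Theorem 5.2 applies.

For the lower bound, we may assume $\mathcal E(\sigma)>0$, so that it is attained at some $(p,s)$ with $s<\frac12$. The profile $N(t)=e^{dh(\sigma(t/d))}$ is admissible, and $(p,\lceil sd\rceil)$ satisfies its constraints for large $d$. Thus $\mathcal C_0(N)\ge e^{d\mathcal E(\sigma)-o(d)}$, and Theorem 5.3 applies.

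Finally, $\mathcal E(\sigma)>0$ exactly when some pair with $p>0$ and $s<\frac12$ satisfies the constraints. For $u<\frac12$, the constraint $p*u\le\sigma(u)$ is equivalent to $\frac{1-2\sigma(u)}{1-2u}\le1-2p$. This ratio never exceeds $1$, so such a pair exists exactly when its upper limit at $\frac12$ is below $1$. ∎

**Proof of Theorem 6.1.** We have $f^*>0$, because $f$ is nonzero with mean zero. The point $x^*$ also maximizes $f^+$. Fix $t\le d/2$, and obtain $Y$ from $x^*$ by flipping each bit independently with probability $t/d$. As in [10], homogeneity gives $\mathbb Ef(Y)=(1-2t/d)^qf^*$. Together with $f\le f^*$, this implies $\mathbb P(Y\in A_t)\ge1/(d+1)$.

Let $G$ be the distance from $Y$ to $A_t$. McDiarmid's inequality gives $\mathbb P(G=0)\le e^{-2(\mathbb EG)^2/d}$, so $\mathbb EG\le\Delta$. A second application gives $\mathbb P(G>2\Delta)\le d^{-8}$. The event $d_H(Y,x^*)=t$ has probability at least $1/(d+1)$, and conditionally on it $Y$ is uniform on the sphere of radius $t$. So all but a fraction $d^{-3}$ of that sphere lies within distance $2\Delta$ of $A_t$.

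The sets $A_t$ increase with $t$. Hence $v_{f^+}(t)\ge((1-2t/d)^q-1/d)f^*$, and $N_{f^+}(t)\le B(2\Delta)|A_t|$. For $t>d/2$, we have $N_{f^+}(t)\le2B(t)$.

One evaluation of $f^+$ costs $B(2\Delta)$ evaluations of $f$, and evaluating a maximizer of $f^+$ evaluates a maximizer of $f$. By Theorem 4.1 and (1), the expected cost is at most
$$d^8(d+1)B(2\Delta)^2\max_{t\le d/2}|A_t|e^{-dh(t/d)}.$$
The prefactor is at most $\kappa$. ∎

**Proof of Corollary 6.2.** Choose $\varepsilon_d\to0$ such that $f^*\ge(e_q-\varepsilon_d)d$ with probability $1-o(1)$. Set $b_t=((1-2t/d)^q-1/d)(e_q-\varepsilon_d)$.

If $b_t>0$, then on this event $A_t\subseteq\{f\ge b_td\}$. By the Gaussian tail bound, the latter set has expected size at most $2^de^{-b_t^2d}$. If $b_t\le0$, then $(1-2t/d)^{2q}\le d^{-2}$, and we use $|A_t|\le2^d$. Markov's inequality with a factor $d^2$ and a union bound show that, with probability $1-o(1)$,
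$$\ln|A_t|\le d\big[\ln2-e_q^2(1-2t/d)^{2q}\big]+o(d)\qquad\text{for all }t\le d/2.$$
Theorem 6.1 concludes the proof. ∎
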